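# Signal-Free Explainer for Planted Graph Motifs: Identifiability and Sharp Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainers for graph neural networks are judged by how well they recover a ground-truth motif, but they are trained on objectives that never see it. Huang, Shirani and Luo showed that the graph information bottleneck can be optimized by an explanation that merely *signals* the label. We ask whether an explainer that does not signal must be correct. We work in their planted motif model, where a graph is the union of a motif and an independent background. We define the signal of an explainer as the divergence created when its output is transplanted into a fresh background. This requires the background distribution but no edge annotations.

Suppose that background edges are independent with probabilities at most $1/2$, and that motifs and explanations have at most $\ell$ edges. We prove that every explainer with signal at most $\varepsilon\le 1$ has edge scores whose squared error exceeds the Bayes optimum by $O(\ell\varepsilon\log(2/\varepsilon))$. The constant is absolute, so the bound does not depend on the graph size or on the number, shapes and overlaps of the motifs. It is sharp up to a constant for every $\ell\ge2$ and all small $\varepsilon$. For dependent backgrounds, we characterize when zero signal identifies the true posterior, and we prove a recovery guarantee for motifs that stay recognizable when a second background is overlaid. We also show that for unrestricted backgrounds, small signal does not force small excess error uniformly in the graph size.

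## 1 Introduction

Graph neural networks (GNNs) are often applied where the reason for a label matters as much as the label. A chemist who learns that a molecule is mutagenic also wants to know which group makes it so. Instance-level explainers address this need by returning a small subgraph of the input (Ying et al. 2019; Luo et al. 2020). The standard test plants a motif in a random background and compares the explainer's edge scores with the planted edges. Since those edges are unavailable during training, one optimizes a surrogate, usually a form of the graph information bottleneck (GIB).

This practice assumes that doing well on the surrogate forces an explainer to find the motif. Existing guarantees go in the other direction. Miao, Liu and Li (2022) show that the true subgraph is *one* optimizer of the GIB when the label is an invertible function of it, up to independent noise. Huang, Shirani and Luo (2023) show that, for a broad class of tasks, some optimizer depends on the input only through its predicted label. They call this *signaling*. They then adopt a modified GIB and show that, for well-separated motifs, an explainer returning a motif is among its optimizers. Azzolin et al. (2026) exhibit label-encoding optimizers for several self-explainable architectures. None of these results shows that all optimizers, or all near-optimizers, are correct.

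We study the converse of the observation of Huang et al.: *is signaling the only way for an explainer to go wrong?* A true motif is independent of its background. Pasting it into a fresh background therefore leaves the joint law of motif and graph unchanged. We call the failure of this property the *signal* of an explainer.

Exact identifiability from zero signal turns out to be elementary. The difficulty is stability. The score of an edge depends on the likelihood of the graph with that edge deleted. A small signal controls likelihoods only on average, and an edge-by-edge argument loses a factor that grows with the graph. We remove this loss by writing posterior averages as mixtures of decision lists and bounding their Fourier tails. Our contributions are as follows.

- We define the signal and show that, for independent background edges, it equals the GIB compression term minus an explicit reward per edge, up to a constant. For arbitrary backgrounds, we characterize when the true posterior is the only explainer with at most $\ell$ edges and zero signal (Theorem 1).
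- For independent background edges with probabilities at most $1/2$, and motifs and explanations with at most $\ell$ edges, we prove that signal $\varepsilon\le2$ implies excess squared error at most $215\,\ell\varepsilon\ln(6/\varepsilon)$ (Theorem 2). Both $\ell$ and the logarithm are necessary (Theorem 3). When such a background is known, this yields a learning guarantee without edge annotations (Proposition 2).
- For arbitrary backgrounds, an explainer with small signal contains the motif with high probability whenever the motif can be told apart from an overlaid decoy background (Theorem 4). Without an assumption on the task, stability fails even for two-edge motifs (Theorem 5).

To our knowledge, Theorem 2 is the first bound of this kind for an annotation-free objective that covers all near-optimizers and all distributions of bounded-size motifs.

## 2 Preliminary

### 2.1 Notations and Problem Definition

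A graph on the vertex set $[n]$ is identified with a subset of the set $\mathcal E$ of vertex pairs, and $|g|$ is its number of edges. Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard inequalities $\mathrm{TV}\le H$ and $H^2\le \mathrm{KL}\le\chi^2$.

**Definition 1 (Planted Motif Task).** A task consists of a background law $\mu$ and a motif law $Q^*$. The observed graph is
$$G=X\cup M,\qquad X\sim\mu,\quad M\sim Q^*,\quad X\text{ and }M\text{ independent}.$$
A motif law is *$\ell$-bounded* if it is supported on sets of at most $\ell$ edges, where $\ell\ge1$. A *product background* contains each edge $e$ independently with probability $p_e\in(0,1)$.

This includes the model of Huang et al. (2023), with $X$ and $M$ in place of their $G_0$ and $G_e$. There the label is $Y=0$ exactly when nothing is planted, so $\mu$ is the law of the negative class. The law $Q^*$ may describe either the whole population or the positive class. The set $M$ may be a union of several pieces, with arbitrary dependence among them.

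For any motif law $Q$, let $J_Q$ be the law of $(W,W\cup X)$, where $W\sim Q$ and $X\sim\mu$ are independent. Let $P_Q$ be the law of $W\cup X$, and let $\nu_Q(\cdot\mid g)$ be the posterior law of $W$ given $W\cup X=g$. If $P_Q(g)=0$, we take it to be the point mass at $\emptyset$. Put
$$\pi^Q_e(g)=\nu_Q(e\in W\mid g),\qquad P^*=P_{Q^*},\qquad \pi^*=\pi^{Q^*}.$$

An *explainer* $\Psi$ draws a subgraph $W\subseteq G$ from a conditional law $\Psi(\cdot\mid G)$. It is $\ell$-bounded if $|W|\le\ell$ always. Its *edge scores* are $\omega_e(G)=\Psi(e\in W\mid G)$.

**Problem 1 (Ground-Truth Explanation).** Without observing $M$, find scores $\omega$ with small risk $\mathbb E\sum_e(\omega_e(G)-\mathbb 1(e\in M))^2$.

The risk is minimized by $\pi^*$. The excess over this Bayes risk is the *regret*
$$\mathrm{Reg}(\omega)=\mathbb E\,\|\omega(G)-\pi^*(G)\|_2^2 .$$
We write $\mathrm{Reg}(\Psi)$ for the regret of the scores of $\Psi$. The all-zero scores have risk $\mathbb E|M|$, so $\ell$ is the natural scale of the problem.

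### 2.2 Graph Information Bottleneck

The GIB minimizes $I(G;W)-\alpha I(W;Y)$ under a size constraint. The modified GIB replaces $-I(W;Y)$ by the cross-entropy between $Y$ and the output of a trained classifier on $W$. Both charge the explainer the full amount $I(G;W)$. Part of this amount is unavoidable, because displaying an edge tells the reader that the edge is present. The next section separates that part from the rest.

## 3 The Signal of an Explanation

**Definition 2 (Signal).** Let $J_\Psi$ be the law of $(W,G)$ and let $Q_\Psi$ be the law of $W$. The *signal* and the *Hellinger signal* of $\Psi$ are
$$\mathrm{Sig}(\Psi)=\mathrm{KL}(J_\Psi\,\|\,J_{Q_\Psi}),\qquad \mathrm{Sig}_H(\Psi)=H^2(J_\Psi,J_{Q_\Psi}).$$

Both compare $(W,G)$ with $(W,W\cup X')$, where $X'$ is a fresh background. Since $\mathrm{Sig}_H\le\mathrm{Sig}$, we state our guarantees for $\mathrm{Sig}_H$ and our counterexamples for $\mathrm{Sig}$. Each therefore holds for both.

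**Remark 1.** For every classifier $f$, data processing shows that $\mathrm{Sig}(\Psi)$ is at least the divergence between $(W,f(G))$ and $(W,f(W\cup X'))$. An explanation that announces the prediction, but does not reproduce it in a new background, has a large signal.

**Lemma 1 (Variational Form).** *For every explainer $\Psi$ and motif law $Q$,*
$$\mathrm{Sig}(\Psi)+\mathrm{KL}(Q_\Psi\|Q)=\mathrm{KL}(P^*\|P_Q)+\mathbb E\,\mathrm{KL}\big(\Psi(\cdot\mid G)\,\|\,\nu_Q(\cdot\mid G)\big).$$
*In particular, the explainer that samples from $\nu_Q$ has signal at most $\mathrm{KL}(P^*\|P_Q)$.*

The true posterior $\nu_{Q^*}$ thus has zero signal. The next theorem determines when it is the only such explainer.

**Theorem 1 (Identifiability).** *For any background law $\mu$ and any $\ell$, the following are equivalent.*

*a) Every set of at most $\ell$ edges is disjoint from $X$ with positive probability.*

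*b) For every $\ell$-bounded $Q^*$, every $\ell$-bounded explainer with zero signal agrees with $\nu_{Q^*}$ on the support of $P^*$.*

For product backgrounds, both the signal and the posterior have closed forms. Write $p^w=\prod_{e\in w}p_e$ and
$$L_Q(g)=\sum_{w\subseteq g}\frac{Q(w)}{p^w}.$$

**Proposition 1 (Relation to the GIB).** *For a product background, $P_Q=L_Q\,\mu$, and whenever $L_Q(g)>0$,*
$$\pi_e^Q(g)=1-\frac{L_Q(g\setminus e)}{L_Q(g)}. \tag{1}$$
*Moreover, for every explainer,*
$$\mathrm{Sig}(\Psi)=I(G;W)-\mathbb E\sum_{e\in W}\ln\frac1{p_e}+\mathrm{KL}(P^*\|\mu). \tag{2}$$

The last term of (2) does not depend on $\Psi$. Minimizing the signal therefore means keeping the GIB compression term and refunding $\ln(1/p_e)$ for every displayed edge. No trade-off parameter is needed, and the labels enter through $\mu$. Equation (1) is an analogue of Robbins' (1956) formula. It says that the Bayes scores are occlusion scores of the likelihood ratio.

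All proofs are in the Appendix.

## 4 Signal-Free Explainer for Planted Motifs

A trained explainer will not have exactly zero signal, so Theorem 1 says nothing about it. We first prove a sharp quantitative version for product backgrounds. We then consider dependent backgrounds and learning from samples.

### 4.1 Theoretical Analysis

**Theorem 2 (Calibration).** *Let $\mu$ be a product background with $p_e\le1/2$ for all $e$. Let $Q^*$ and $\Psi$ be $\ell$-bounded. If $\mathrm{Sig}_H(\Psi)\le\varepsilon$ for some $\varepsilon\in(0,2]$, then*
$$\mathrm{Reg}(\Psi)\le 215\,\ell\,\varepsilon\ln\frac6\varepsilon .$$

The motifs need not be separated, connected, rare in the background, or recoverable. The explainer need not be a posterior of any model. The main step of the proof is the following inequality.

**Lemma 2 (Regret–Hellinger Inequality).** *Let $\mu$ be as in Theorem 2, and let $Q,Q'$ be $\ell$-bounded. If $H^2(P_Q,P_{Q'})\le\varepsilon$ for some $\varepsilon\in(0,2]$, then*
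$$\mathbb E_{G\sim P_Q}\|\pi^Q(G)-\pi^{Q'}(G)\|_2^2\le140\,\ell\,\varepsilon\ln\frac6\varepsilon .$$

To prove it, we consider $R=(L_Q-L_{Q'})/(L_Q+L_{Q'})$. The Hellinger distance bounds the mean square of $R$, whereas the regret involves the sum of its squared discrete derivatives. For a polynomial of degree $\ell$, these two quantities are within a factor $O(\ell)$ in the required direction. But $R$ is a ratio of such polynomials, and its denominator can be arbitrarily small. The next lemma shows that it still behaves like a polynomial of degree $O(\ell)$.

For a product background, let $\widehat F(T)=\mathbb E[F(X)\phi_T(X)]$ denote the coefficients of $F$ in the orthonormal basis
$$\phi_T(x)=\prod_{e\in T}\frac{\mathbb 1(e\in x)-p_e}{\sqrt{p_e(1-p_e)}},\qquad T\subseteq\mathcal E .$$

**Lemma 3 (Fourier Tails of Posterior Averages).** *Let $w_1,\dots,w_m$ be sets of at most $\ell$ edges, possibly empty or repeated. Let $a_i>0$ and $r_i\in[-1,1]$. Define*
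$$F(g)=\frac{\sum_{i:\,w_i\subseteq g}a_ir_i}{\sum_{i:\,w_i\subseteq g}a_i},$$
*with $F(g)=0$ if $g$ contains no $w_i$. Then, for every product background,*
$$\sum_{T}\exp\Big(\frac{|T|}{6\ell}\Big)\widehat F(T)^2\le3 .$$

The rate in Theorem 2 cannot be improved, even for Erdős–Rényi backgrounds.

**Theorem 3 (Sharpness).** *For every $\ell\ge2$ and $0<\varepsilon\le10^{-5}$, there are an Erdős–Rényi background with $p\le1/2$, an $\ell$-bounded motif law and an $\ell$-bounded explainer such that*
$$\mathrm{Sig}(\Psi)\le\varepsilon\qquad\text{and}\qquad\mathrm{Reg}(\Psi)\ge\frac1{144}\,\ell\,\varepsilon\ln\frac1\varepsilon .$$

**Remark 2.** Theorem 2 also controls the sampled subgraph. Since $M$ and $W$ are independent given $G$, the Cauchy–Schwarz inequality gives
$$\mathbb E|M\setminus W|=\mathbb E\sum_e\pi_e^*(1-\omega_e)\le\mathbb E\sum_e\pi^*_e(1-\pi^*_e)+\sqrt{\ell\,\mathrm{Reg}(\Psi)} .$$
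The first term on the right is the Bayes risk.

**Remark 3.** Theorem 2 extends to graphs with observed node features, provided its hypotheses hold conditionally on the features. Apply it for each value of the features, and use the concavity of $\varepsilon\ln(6/\varepsilon)$. The bound then holds with $\varepsilon$ equal to the average conditional Hellinger signal.

### 4.2 Dependent Backgrounds

For a general background, we compare the explainer with a decoder that faces a harder task. The decoder must find the motif after a second background has been overlaid.

**Definition 3 (Decoy Error).** Let $X'\sim\mu$ be independent of $(M,G)$. The *decoy error* of a task is
$$\delta=\min_D\Big\{\Pr\big(M\not\subseteq D(G\cup X')\big)+\Pr\big(D(G\cup X')\cap X'\ne\emptyset\big)\Big\},$$
where $D$ ranges over all maps that send a graph to one of its subgraphs.

**Theorem 4 (Recovery under Arbitrary Dependence).** *For every task with decoy error $\delta$ and every explainer,*
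$$\Pr(M\not\subseteq W)\le\delta+2\sqrt{\mathrm{Sig}_H(\Psi)} .$$
*If $|M|=\ell$ almost surely and $\Psi$ is $\ell$-bounded, the same bound holds for $\Pr(W\ne M)$.*

The explainer sees neither the decoy nor the decoder. Both appear only in the analysis.

**Remark 4.** Let $X$ be a random forest with any distribution, such as a preferential attachment tree, and let $\Delta$ be its maximum degree. Let $M$ be a clique on $k\ge5$ uniformly chosen vertices. Then $\delta\le8k^2\,\mathbb E[\Delta]/(n-1)$.

One might expect Theorem 2 to extend to all backgrounds that satisfy the condition of Theorem 1, or at least to all sparse ones. It does not, and the obstacle lies in the data as well as in the objective.

**Theorem 5 (Instability for Unrestricted Backgrounds).** *For every $\varepsilon\in(0,1)$, there are a background law in which each edge has probability at most $\varepsilon/20$, and two laws $Q^*,Q'$ on two-edge motifs, such that:*

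*a) $\mathrm{KL}(P^*\|P_{Q'})\le\varepsilon$;*

*b) on the task $Q^*$, some $2$-bounded explainer has signal at most $\varepsilon$ and regret at least $1-\varepsilon$;*

*c) every score function has regret at least $(1-\varepsilon)/4$ on one of the two tasks.*

Theorem 1 applies to these tasks with $\ell=2$. They have the same negative class and nearly the same positive class, yet on about half of the graphs they attribute the label to different edges. The number of vertices grows as $\varepsilon\to0$.

### 4.3 A Maximum Likelihood Algorithm

Lemma 1 suggests fitting $P_Q$ by maximum likelihood and explaining with $\nu_Q$. Let $\mathcal D$ be a finite dictionary of $\ell$-bounded motif laws. Given an integer $s$ and $N$ independent graphs $G_1,\dots,G_N\sim P^*$, we proceed as follows.

1. Let $\mathcal Q$ consist of the mixtures of at most $s$ members of $\mathcal D$ whose weights are proportional to integers in $\{0,\dots,sN\}$.
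2. Choose $\widehat Q\in\mathcal Q$ maximizing $\prod_iL_Q(G_i)$.
3. Score the edges of a new graph by $\pi^{\widehat Q}$, using (1).

**Proposition 2 (Learning without Edge Annotations).** *Let $\mu$ be a known product background with $p_e\le1/2$, and let $Q^*$ be any mixture of at most $s$ members of $\mathcal D$. For $\beta\in(0,1)$, put*
$$h=\frac{2s\ln\big(|\mathcal D|(sN+1)\big)+2\ln(1/\beta)+1}{N}.$$
*If $h\le2$, then with probability at least $1-\beta$,*
$$\mathrm{Reg}(\pi^{\widehat Q})\le140\,\ell\,h\ln(6/h).$$

For example, let $\mathcal D$ contain the uniformly random placement of each shape with at most $\ell$ edges. Then $|\mathcal D|\le(2\ell)^{2\ell}$. For $s$ unknown shapes with unknown frequencies, the regret divided by $\ell$ is $O(s\ell/N)$ up to logarithms in $s,\ell,N$ and $1/\beta$. The number of vertices does not appear.

## 5 Related Work

Explanations that encode the label were studied for general inputs by Jethani et al. (2021) and Puli, Nguyen and Ranganath (2024), and for graphs by Huang et al. (2023) and Azzolin et al. (2026). Definition 2 asks for more than the absence of label encoding, since it concerns everything that the selection reveals about the graph.

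Transplanting an explanation is an existing idea. The closest graph method is MixupExplainer (Zhang, Luo and Wei 2023), which attaches the explanation to a label-independent graph to reduce distribution shift inside a GIB objective. Remez, Huang and Brown (2018) use a cut-and-paste criterion for image segmentation. Theorem 1 is a deconvolution statement in the spirit of Bora, Price and Dimakis (2018). Our contribution is the quantitative link between the transplant criterion and ground-truth accuracy, together with its limits. Recovery thresholds for a specified planted graph (Huleihel 2026) address a different question, namely when the Bayes error itself is small.

Lemma 2 belongs to the family of regret–Hellinger inequalities in empirical Bayes theory. These were developed for Gaussian noise by Jiang and Zhang (2009), extended with dimension-dependent factors by Saha and Guntuboyina (2020), and developed for Poisson data by Jana, Polyanskiy and Wu (2022). Chen and Wu (2026) obtained the sharp rate for scalar Gaussian observations with bounded priors, using polynomial approximation. Our channel is different, and the observation has $\binom n2$ coordinates, so independence of the dimension is essential.

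Exponential Fourier tails for bounded-width formulas under the uniform distribution go back to Håstad (1986), Linial, Mansour and Nisan (1993), and Mansour (1995). Lemma 3 transfers this phenomenon to posterior averages through the classical exponential race, also known as the Gumbel-max construction (see Maddison, Tarlow and Minka 2014). We give a direct proof that covers all edge probabilities. The exchange of two backgrounds in Theorem 4 is related to knockoffs (Barber and Candès 2015) and to Noisier2Noise (Moran et al. 2020).

## 6 Conclusion

For bounded motifs and explanations on product backgrounds with edge probabilities at most $1/2$, an explainer that signals little has nearly Bayes-optimal edge scores. The worst-case regret at small signal $\varepsilon$ is $\Theta(\ell\varepsilon\log(1/\varepsilon))$ for $\ell\ge2$. For dependent backgrounds, small decoy error suffices for recovery, and some assumption is necessary.

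These guarantees concern the planted motif, which may differ from what a particular trained network uses. They take the background law as given. They are also statistical: we do not give an efficient algorithm for minimizing or estimating the signal.

## References

- Azzolin, S.; Teso, S.; Lepri, B.; Passerini, A.; and Malhotra, S. 2026. GNN explanations that do not explain and how to find them. *ICLR*. arXiv:2601.20815.
- Barber, R. F.; and Candès, E. 2015. Controlling the false discovery rate via knockoffs. *Annals of Statistics*.
- Bora, A.; Price, E.; and Dimakis, A. 2018. AmbientGAN: Generative models from lossy measurements. *ICLR*.
- Chen, J.; and Wu, Y. 2026. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. *STOC*.
- Huang, R.; Shirani, F.; and Luo, D. 2023. Factorized explainer for graph neural networks. arXiv:2312.05596.
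- Huleihel, W. 2026. Recovery of planted subgraphs. arXiv:2607.00897.
- Jana, S.; Polyanskiy, Y.; and Wu, Y. 2022. Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.
- Jethani, N.; Sudarshan, M.; Aphinyanaphongs, Y.; and Ranganath, R. 2021. Have we learned to explain? How interpretability methods can learn to encode predictions in their interpretations. *AISTATS*.
- Jiang, W.; and Zhang, C.-H. 2009. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*.
- Linial, N.; Mansour, Y.; and Nisan, N. 1993. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*.
- Luo, D.; et al. 2020. Parameterized explainer for graph neural network. *NeurIPS*.
- Maddison, C.; Tarlow, D.; and Minka, T. 2014. A\* sampling. *NeurIPS*.
- Mansour, Y. 1995. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *Journal of Computer and System Sciences*.
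- Miao, S.; Liu, M.; and Li, P. 2022. Interpretable and generalizable graph learning via stochastic attention mechanism. *ICML*.
- Moran, N.; Schmidt, D.; Zhong, Y.; and Coady, P. 2020. Noisier2Noise: Learning to denoise from unpaired noisy data. *CVPR*.
- Puli, A.; Nguyen, N.; and Ranganath, R. 2024. Explanations that reveal all through the definition of encoding. *NeurIPS*.
- Remez, T.; Huang, J.; and Brown, M. 2018. Learning to segment via cut-and-paste. *ECCV*.
- Robbins, H. 1956. An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
- Saha, S.; and Guntuboyina, A. 2020. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*.
- Ying, R.; et al. 2019. GNNExplainer: Generating explanations for graph neural networks. *NeurIPS*.
- Zhang, J.; Luo, D.; and Wei, H. 2023. MixupExplainer: Generalizing explanations for graph neural networks with data augmentation. *KDD*.

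# Appendix

## A Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

Both sides of the identity in Lemma 1 equal $\mathrm{KL}(J_\Psi\|J_Q)$. The right side is the chain rule with $G$ first. The left side is the chain rule with $W$ first, using that the law of the graph given $W$ under $J_Q$ does not depend on $Q$.

For a product background and $w\subseteq g$, the event $w\cup X=g$ says that $X$ agrees with $g$ outside $w$. It has probability $\mu(g)/p^w$. Hence
$$J_Q(w,g)=\frac{Q(w)}{p^w}\,\mu(g)\,\mathbb 1(w\subseteq g).$$
Summing over all $w$ gives $P_Q=L_Q\mu$. Summing over the $w$ that avoid $e$ gives (1). Finally,
$$\ln\frac{J_\Psi(w,g)}{J_{Q_\Psi}(w,g)}=\ln\frac{J_\Psi(w,g)}{Q_\Psi(w)P^*(g)}+\ln p^w+\ln\frac{P^*(g)}{\mu(g)},$$
and taking expectations gives (2). ∎

### A.2 Proof of Theorem 1

For every motif law $Q$ and graph $g$, independence gives
$$P_Q(\{g':g'\subseteq g\})=\Pr(X\subseteq g)\sum_{w\subseteq g}Q(w). \tag{3}$$

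**a) implies b).** Suppose that $\Psi$ has zero signal, and put $Q=Q_\Psi$. Then $J_\Psi=J_Q$, so $P^*=P_Q$. Let $\sigma=Q-Q^*$ and $\Phi(g)=\sum_{w\subseteq g}\sigma(w)$. By (3), $\Phi(g)=0$ whenever $g$ contains a graph in the support of $\mu$.

Suppose that $\sigma\ne0$, and take an inclusion-maximal $w$ with $\sigma(w)\neq0$. Then $|w|\le\ell$, so some $x$ in the support of $\mu$ is disjoint from $w$. By inclusion–exclusion and maximality,
$$0=\sum_{v\subseteq w}(-1)^{|w\setminus v|}\Phi(x\cup v)=\sum_{w\subseteq w'\subseteq w\cup x}\sigma(w')=\sigma(w),$$
a contradiction. Thus $Q=Q^*$ and $J_\Psi=J_{Q^*}$, which proves b).

**b) implies a).** Suppose that $X$ meets a set $w$ with $|w|\le\ell$ almost surely. Let $Q^*$ and $Q'$ be uniform on the even and odd subsets of $w$, respectively. If $\Pr(X\subseteq g)>0$, then $g\cap w$ is nonempty and has equally many even and odd subsets. By (3) and Möbius inversion, $P^*=P_{Q'}$. By Lemma 1, $\nu_{Q'}$ has zero signal. It outputs odd sets, while $\nu_{Q^*}$ outputs even sets, so b) fails. ∎

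### A.3 Proof of Lemma 3

Write $\partial_eF(g)=F(g\cup e)-F(g\setminus e)$ and $\partial_S=\prod_{e\in S}\partial_e$. Put $z=2/(5\ell)$, so that $(1+z)^\ell\le\exp(2/5)<3/2$. We first show that, for every $g$,
$$\sum_{S\subseteq g}z^{|S|}\,|\partial_SF(g)|\le3. \tag{4}$$

**Step 1: reduction to decision lists.** Give each index $i$ an independent exponential clock of rate $a_i$, and order the indices by their ringing times. Let $F_0(g)=r_i$ for the first $i$ with $w_i\subseteq g$, and let $F_0(g)=0$ if there is none. Among any fixed set of clocks, clock $i$ rings first with probability proportional to $a_i$. Hence $F(g)=\mathbb EF_0(g)$ for all $g$. By the triangle inequality, it suffices to prove (4) for $F_0$ under a fixed order.

**Step 2: expansion in deleted edges.** Fix $g$, and discard the sets $w_i$ that are not contained in $g$. For $d\subseteq g$ with indicator variables $(d_e)_{e\in g}$, put $u(d)=F_0(g\setminus d)$. Thus $u(d)$ is the value of the first listed set disjoint from $d$, or $0$ if there is none.

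In the multilinear expansion of $u$, the coefficient of $\prod_{e\in S}d_e$ is $(-1)^{|S|}\partial_SF_0(g)$. For a multilinear polynomial with coefficients $c_S$, define $\|u\|_z=\sum_Sz^{|S|}|c_S|$. This norm is multiplicative on polynomials in disjoint variables. We prove $\|u\|_z\le3$, for every ground set, by induction on the length of the list.

The empty list gives $u=0$. Otherwise, let the first set be $\{e_1,\dots,e_k\}$, with $k\le\ell$ and value $r$. Splitting according to the first of these edges that is deleted,
$$u=r\prod_{j=1}^k(1-d_{e_j})+\sum_{j=1}^kd_{e_j}\prod_{i<j}(1-d_{e_i})\;u_j .$$
Here $u_j$ is obtained from $u$ by setting $d_{e_j}=1$ and $d_{e_i}=0$ for $i<j$. It is computed by a shorter list: drop the sets that contain $e_j$, and remove $e_1,\dots,e_{j-1}$ from the others. Therefore
$$\|u\|_z\le(1+z)^k+3\sum_{j=1}^kz(1+z)^{j-1}=4(1+z)^k-3\le3 .$$
This proves (4).

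**Step 3: passage to Fourier coefficients.** Differentiating the Fourier expansion and applying Parseval's identity gives
$$\prod_{e\in S}p_e(1-p_e)\cdot\mathbb E(\partial_SF(X))^2=\sum_{T\supseteq S}\widehat F(T)^2. \tag{5}$$
The function $\partial_SF$ does not depend on the coordinates in $S$, and $|\partial_SF|\le2^{|S|}$. So the left side of (5) is at most
$$\mathbb E\big[\mathbb 1(S\subseteq X)(\partial_SF(X))^2\big]\le2^{|S|}\,\mathbb E\big[\mathbb 1(S\subseteq X)\,|\partial_SF(X)|\big].$$
Multiply by $(z/2)^{|S|}$, sum over $S$, and apply (4). This gives
$$\sum_T(1+z/2)^{|T|}\widehat F(T)^2\le3 .$$
Since $\ln(1+z/2)\ge1/(5\ell+1)\ge1/(6\ell)$, the lemma follows. ∎

### A.4 Proof of Lemma 2

Put $\bar Q=(Q+Q')/2$ and $L=L_{\bar Q}$. Let $R=(L_Q-L_{Q'})/(2L)$, with $R=0$ where $L=0$. Then $L_Q=L(1+R)$ and $L_{Q'}=L(1-R)$. In this proof, unmarked expectations refer to $W\sim\bar Q$ and $G=W\cup X$. Set
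$$\eta=\mathbb E R(G)^2=\sum_g\frac{(P_Q(g)-P_{Q'}(g))^2}{2(P_Q(g)+P_{Q'}(g))}\le H^2(P_Q,P_{Q'})\le\varepsilon .$$
We also have $\eta\le1$. If $\eta=0$, then $L_Q=L_{Q'}$ and the claim follows from (1). Assume that $\eta>0$.

**Step 1: graphs with $|R|>1/2$.** Both score vectors have entries in $[0,1]$ that sum to at most $\ell$, so their squared distance is at most $2\ell$. On these graphs $1+R\le6R^2$. Since $P_Q=(1+R)P_{\bar Q}$, they contribute at most $12\ell\eta$.

**Step 2: graphs with $|R|\le1/2$ and $L>0$.** Both scores vanish for $e\notin g$. For $e\in g$, put
$$t_e(g)=\frac{L(g\setminus e)}{L(g)}=\Pr(e\notin W\mid G=g).$$
By (1),
$$\pi_e^Q(g)-\pi_e^{Q'}(g)=t_e(g)\left[\frac{1-R(g\setminus e)}{1-R(g)}-\frac{1+R(g\setminus e)}{1+R(g)}\right]=\frac{2\,t_e(g)\,\partial_eR(g)}{1-R(g)^2}.$$
For $|R|\le1/2$ we have $4(1+R)/(1-R^2)^2\le32/3$. Also $t_e^2\le t_e$. These graphs therefore contribute at most $\frac{32}3\mathcal I$, where
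$$\mathcal I=\mathbb E\sum_{e\in G}t_e(G)(\partial_eR(G))^2=\mathbb E\sum_{e\in X\setminus W}(\partial_eR(W\cup X))^2 .$$

**Step 3: bounding $\mathcal I$.** Define $F_w(x)=R(w\cup x)$, which does not depend on the coordinates in $w$. By (5) for singletons, and since $1-p_e\ge1/2$,
$$\mathcal I=\sum_w\bar Q(w)\sum_ep_e\,\mathbb E(\partial_eF_w(X))^2\le2\sum_{w,T}\bar Q(w)\,|T|\,\widehat{F_w}(T)^2 .$$

Each $F_w$ has the form required by Lemma 3. Indeed, list the set $v\setminus w$ with weight $Q(v)/p^v$ and value $1$ for each $v$ in the support of $Q$. Then list $v\setminus w$ with weight $Q'(v)/p^v$ and value $-1$ for each $v$ in the support of $Q'$.

By Parseval's identity, the numbers $\bar Q(w)\widehat{F_w}(T)^2/\eta$ form a probability distribution on pairs $(w,T)$. By Lemma 3, the mean of $\exp(|T|/(6\ell))$ under this distribution is at most $3/\eta$. By Jensen's inequality, the mean of $|T|$ is at most $6\ell\ln(3/\eta)$. Hence
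$$\mathcal I\le12\,\ell\,\eta\ln(3/\eta).$$

The two contributions total at most $12\ell\eta+128\,\ell\eta\ln(3/\eta)\le140\,\ell\eta\ln(6/\eta)$. The function $x\ln(6/x)$ is increasing on $(0,2]$, which completes the proof. ∎

### A.5 Proof of Theorem 2

Put $Q=Q_\Psi$, which is $\ell$-bounded. By data processing, $H^2(P^*,P_Q)\le\varepsilon$. Lemma 2 gives
$$\mathbb E\|\pi^*(G)-\pi^Q(G)\|_2^2\le140\,\ell\varepsilon\ln(6/\varepsilon).$$

It remains to compare $\omega$ with $\pi^Q$. Let $J'(w,g)=P^*(g)\nu_Q(w\mid g)$. Then $H(J',J_Q)=H(P^*,P_Q)$, so the triangle inequality gives
$$\mathbb E\,H^2\big(\Psi(\cdot\mid G),\nu_Q(\cdot\mid G)\big)=H^2(J_\Psi,J')\le4\varepsilon .$$
If two $\ell$-bounded laws are at total variation distance $\tau$, their difference is $\tau$ times the difference of two other $\ell$-bounded laws. Their vectors of edge probabilities are therefore at squared distance at most $2\ell\tau^2$. Since $\mathrm{TV}\le H$,
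$$\mathbb E\|\omega(G)-\pi^Q(G)\|_2^2\le8\ell\varepsilon .$$
Combine the two bounds by Minkowski's inequality, using $\ln(6/\varepsilon)>1$ and $(\sqrt{140}+\sqrt8)^2<215$. ∎

### A.6 Proof of Theorem 3

**Parameters.** Fix $K$ disjoint blocks of $m=\lfloor\ell/2\rfloor$ edges each. For an edge probability $p\le1/2$, put
$$\theta=p^m,\qquad\lambda=K\theta,\qquad u=(1-\theta)^K\ge\exp(-2\lambda).$$
Take $K$ so large that $\lambda>2$ and $u^2/\lambda^4<\varepsilon$ at $p=1/2$. If $p$ is decreased until $\lambda=2$, then $u^2/\lambda^4\ge\exp(-8)/16>10^{-5}$. By continuity, we can choose $p$ so that $\lambda\ge2$ and $u^2/\lambda^4=\varepsilon$. Put $a=u/(2\lambda^4)$, so that $\varepsilon=2au$.

**Two motif laws.** The motif is empty, a uniformly chosen block, or the union of a uniformly chosen pair of blocks, with the following probabilities.

| | empty | one block | two blocks |
|---|---|---|---|
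| $Q^*$ | $2a$ | $a\lambda$ | $1-2a-a\lambda$ |
| $Q'$ | $a$ | $2a\lambda$ | $1-a-2a\lambda$ |

Both entries in the last column are at least $1/2$. Let $B(g)$ be the number of blocks contained in $g$, and put $Z=B(B-1)/(K(K-1)\theta^2)$. Then $\mathbb E_\mu Z=1$, and
$$L_{Q^*}=2a+aB+(1-2a-a\lambda)Z,\qquad L_{Q'}=a+2aB+(1-a-2a\lambda)Z .$$
We use the explainer $\Psi=\nu_{Q'}$ on the task $Q^*$.

**Signal.** We have $L_{Q^*}-L_{Q'}=a(1-B)+a(\lambda-1)Z$. This equals $a$ when $B=0$ and vanishes when $B=1$. When $B\ge2$, its two terms have opposite signs. Each is at most $a\lambda^2Z$ in absolute value, because $Z\ge B(B-1)/\lambda^2$. Also $L_{Q'}\ge Z/2$. By Lemma 1,
$$\mathrm{Sig}(\Psi)\le\chi^2(P^*\|P_{Q'})=\mathbb E_\mu\frac{(L_{Q^*}-L_{Q'})^2}{L_{Q'}}\le au+2a^2\lambda^4=\varepsilon .$$

**Regret.** When $B=1$, each edge of the complete block has score $1/3$ under $Q^*$ and $2/3$ under $Q'$. Moreover, $P^*(B=1)=3a\lambda(1-\theta)^{K-1}\ge3a\lambda u$. Hence
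$$\mathrm{Reg}(\Psi)\ge\frac m9\cdot3a\lambda u=\frac{m\lambda\varepsilon}6 .$$
The theorem follows from $m\ge\ell/3$ and $\ln(1/\varepsilon)\le4\lambda+4\ln\lambda\le8\lambda$. ∎

### A.7 Proofs of Theorem 4 and Remark 4

Let $D$ attain the minimum in Definition 3. Take $X'$ independent of $(M,G,W)$, and put $T=D(G\cup X')$. Consider the following events, both determined by $(W,G,X')$:
$$E_1=\{T\cap G\not\subseteq W\},\qquad E_2=\{T\cap X'\ne\emptyset\}.$$
Let $\widetilde\Pr$ be the law obtained by replacing $G$ with $W\cup X''$, where $X''$ is another independent background. The two laws of $(W,G,X')$ are at total variation distance $\tau\le\sqrt{\mathrm{Sig}_H(\Psi)}$.

Under $\widetilde\Pr$, the event $E_1$ implies that $T$ meets $X''$. Since $T=D(W\cup X''\cup X')$ is unchanged when $X'$ and $X''$ are exchanged, this has the same probability as $E_2$. Therefore
$$\Pr(E_1)\le\widetilde\Pr(E_1)+\tau\le\widetilde\Pr(E_2)+\tau\le\Pr(E_2)+2\tau .$$
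If $M\subseteq T$ and $E_1$ fails, then $M\subseteq T\cap G\subseteq W$. Hence
$$\Pr(M\not\subseteq W)\le\Pr(M\not\subseteq T)+\Pr(E_2)+2\tau=\delta+2\tau .$$
When $|W|\le|M|$, containment implies equality. This proves Theorem 4.

For Remark 4, let $D$ return the union of all $k$-cliques, and let $\Delta'$ be the maximum degree of $X'$. In $X\cup X'$, the number of ordered pairs of distinct vertices at distance at most two is at most $\sum_v\deg(v)^2\le4n(\Delta+\Delta')$. So the probability that two planted vertices are this close is at most $4k^2\mathbb E[\Delta]/(n-1)$.

Outside this event, $M\cap X'=\emptyset$, and each unplanted vertex has at most one planted neighbor. A $k$-clique other than $M$ would then contain at most one planted vertex, so it would lie in $X\cup X'$. This is impossible, since two forests have at most eight edges on any five vertices. Thus $D$ returns $M$, and neither error in Definition 3 occurs. ∎

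### A.8 Proof of Theorem 5

Put $\rho=\varepsilon/20$. In the construction, the background and the motif each contribute one marker edge. A checksum tells which marker is planted, and two motif laws read this checksum in opposite ways. When the markers have the same type, the checksum would reveal which law is in force. A quadratic form erases it in that case.

**Construction.** Let $V=\mathbb F_2^{2d}$ and $q(h)=\sum_{i=1}^dh_ih_{d+i}$. For $v\ne0$, the map $h\mapsto q(h)+q(h+v)$ is affine and nonconstant, so it sends a uniform $h$ to a uniform bit. In the group $\Gamma=V\times V\times\mathbb F_2$, put
$$\gamma_0(h)=(h,0,q(h)),\qquad\gamma_1(h)=(0,h,q(h)).$$
Take disjoint sets of edges $Z_0,Z_1,U$. Each $Z_t$ has $K$ edges, called *markers of type $t$*. The set $U$ has $K$ edges of each *color* in $\Gamma$. Fix an integer $k\ge2$.

- The background draws uniform $t\in\mathbb F_2$ and $h\in V$. It consists of a uniform marker of type $t$ and the entries of a list drawn uniformly from the lists in $U^k$ whose colors sum to $\gamma_t(h)$.
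- For $b\in\mathbb F_2$, the motif law $Q_b$ draws uniform $t'\in\mathbb F_2$ and $h'\in V$. The motif consists of a uniform marker of type $t'$ and a uniform edge of color $c=\gamma_{t'}(h')+(0,0,t'+b)$.

Choose $d$, then $k$, then $K$, so that
$$4^{-d}+\sqrt{|\Gamma|/(k+1)}\le\rho^2,\qquad(k+1)^2/K\le\rho .$$
Each edge then lies in the background with probability at most $k/K\le\rho$. The $k+1$ colored edges are distinct with probability at least $1-\rho$.

**The graph laws are close.** Let $y=\gamma_t(h)+c$. Insert the motif's colored edge into the background's list at a uniform position. Let $\Lambda_y$ be the uniform law on lists in $U^{k+1}$ with color sum $y$.

Given $t,t',h,h'$ and the markers, the combined list has density
$$\frac{|\Gamma|}{k+1}\cdot\#\{\text{entries of color }c\}$$
with respect to $\Lambda_y$. Under $\Lambda_y$, the colors are uniform and pairwise independent. This density therefore has variance at most $|\Gamma|/(k+1)$. Replacing the list by a sample from $\Lambda_y$ changes the law of $G$ by at most $\frac12\sqrt{|\Gamma|/(k+1)}$ in total variation.

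After this replacement, the law of $G$ depends on $b$ only through the joint law of $y$ and the set of markers. There are three cases.

- If $t\ne t'$, there is one uniform marker of each type. The coordinates $y_0,y_1$ are $h,h'$ in some order, and the last coordinate is
$$y_2=q(y_0)+q(y_1)+t'+b. \tag{6}$$
Thus $y$ is uniform and independent of the set of markers, for either $b$.
- If $t=t'$ and $h\ne h'$, then $y_2=q(h)+q(h')+t+b$. This is uniform given $t$, $h+h'$ and the markers, for either $b$.
- The remaining case has probability at most $4^{-d}$.

Consequently, $\mathrm{TV}(P_{Q_0},P_{Q_1})\le\rho^2$.

**Part a).** Take $Q^*=Q_0$ and $Q'=(1-\rho)Q_1+\rho Q_0$. Then $\mathrm{TV}(P^*,P_{Q'})\le\rho^2$ and $|P^*-P_{Q'}|\le P_{Q'}/\rho$. Hence
$$\mathrm{KL}(P^*\|P_{Q'})\le\chi^2(P^*\|P_{Q'})\le2\rho\le\varepsilon .$$

**Part b).** By Lemma 1, the explainer $\nu_{Q'}$ has signal at most $\varepsilon$. Let $A$ be the event that $G$ has a marker of each type. It has probability $1/2$. On $A$, let $(y_0,y_1,y_2)$ now denote the color sum of the set $G\cap U$, and let $e(G)$ be the marker of type $y_2+q(y_0)+q(y_1)$.

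If the colored edges are distinct, (6) shows that $e(G)$ is planted under $Q_0$ and is not planted under $Q_1$. Therefore
$$\mathbb E_{P^*}\big[\mathbb 1_A\,\pi^*_{e(G)}(G)\big]\ge\tfrac12-\rho,\qquad\mathbb E_{P_{Q'}}\big[\mathbb 1_A\,\pi^{Q'}_{e(G)}(G)\big]\le2\rho .$$
The second expectation is at most $3\rho$ when taken under $P^*$. On $A$, the scores of the two markers sum to one under each posterior, so the two markers contribute equally to the regret. By the Cauchy–Schwarz inequality,
$$\mathrm{Reg}(\nu_{Q'})\ge2\cdot\frac{(1/2-4\rho)^2}{1/2}\ge1-16\rho\ge1-\varepsilon .$$

**Part c).** For any score function, the sum of its regrets on the two tasks is at least
$$\frac12\sum_g\min\{P^*(g),P_{Q'}(g)\}\,\|\pi^*(g)-\pi^{Q'}(g)\|_2^2 .$$
The squared distance is always at most $4$. By the bound in part b), this sum is at least $(1-16\rho-4\rho^2)/2\ge(1-\varepsilon)/2$. One of the two regrets is therefore at least $(1-\varepsilon)/4$. ∎

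### A.9 Proof of Proposition 2

Let $\alpha_i$ be the mixture weights of $Q^*$, and let $Q^\circ\in\mathcal Q$ have weights proportional to $\lceil sN\alpha_i\rceil$. These integers sum to at most $sN+s$, so $L_{Q^\circ}\ge L_{Q^*}/(1+1/N)$ pointwise. Hence, almost surely,
$$\prod_{i=1}^N\frac{L_{\widehat Q}(G_i)}{L_{Q^*}(G_i)}\ge\exp(-1).$$
For a fixed $Q$ in place of $\widehat Q$, Markov's inequality applied to the square root of the product bounds the probability of this event by
$$\exp(1/2)\Big(1-\tfrac12H^2(P^*,P_Q)\Big)^N\le\exp\Big(\tfrac12-\tfrac N2H^2(P^*,P_Q)\Big).$$
Since $|\mathcal Q|\le(|\mathcal D|(sN+1))^s$, a union bound gives $\Pr\big(H^2(P^*,P_{\widehat Q})>h\big)\le\beta$. The proposition now follows from Lemma 2. ∎
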